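# Rolling blackouts from optimal power allocation when reference points follow past consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lasaulce, Wang, Saludjian and Poor allocate power among $K$ consumers with prospect-theoretic utilities of exponent $\alpha$ and loss aversion $\lambda$, and estimate each reference point by average past consumption. We ask what happens when the allocation feeds back into this average.

For common parameters and a fixed budget, there is a critical population size $1+\lambda^{1/(1-\alpha)}$. Below it, the reference points move by at most a multiple of the initial supply mismatch. Above it, somebody is eventually disconnected in every slot. For small constant learning rates, and apart from a tie case, the disconnections then settle into a periodic rota.

For vanishing learning rates, a strictly convex generation cost and enough consumers, welfare maximization eventually disconnects $\lfloor\mu K\rfloor$ or $\lceil\mu K\rceil$ consumers per slot, where $\mu$ depends only on $(\alpha,\lambda)$. With vanishing rates and a linear cost, the welfare it earns tends to zero. In contrast, with vanishing rates and any smooth convex cost, multiplying the cost by $1/\alpha$ earns a fraction $1-O(K^{-2})$ of the best long-run welfare of any bounded schedule. We also prove a weaker guarantee for consumers with individual parameters.

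## 1. Introduction

Demand response programs are designed from a model of consumer satisfaction. Zhang et al. [1] use the S-shaped value function of prospect theory [2], centered at an individual reference point. They solve the resulting sum-utility problem explicitly when $(K-1)^{1-\alpha}\le\lambda$, and derive from it an inclining block rates tariff and energy-efficient allocations. In their simulations, the reference point of a household is its average past consumption.

Once such a scheme is deployed, past consumption is produced by the scheme itself. A consumer who receives more than her reference point comes to expect more, and the optimal allocation gives low priority to consumers who expect much. Where does this loop lead, and is the scheme still optimal in the long run? To our knowledge, these questions have not been studied.

Allocation with S-shaped utilities has mostly been analyzed with fixed utility functions [3, 4], and the recent framework [5] treats reference points as given service targets. With habits, Galanis and Veneziani [6] show that a utilitarian allocation reduces inequality over time. Ljungqvist and Uhlig [7] show that occasionally destroying part of the endowment can raise welfare under Campbell–Cochrane preferences. S-shaped utilities with endogenous references are studied for a single investor in [8, 9]. In [9], optimal consumption is either zero or above the reference.

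Three known ideas underlie our analysis. Diminishing sensitivity favors concentrating losses and spreading gains [10]. Greedy choice with history-dependent payoffs responds to average rather than marginal returns [11, 12]. Finally, our dynamics turn out to have the additive-increase multiplicative-decrease form studied in congestion control [13, 14]. Here, however, the number of users who back off, their identity and the size of the increase are all determined by a nonconcave optimization problem.

The **contributions** are the following. 1) For a fixed budget, we show that the standing assumption of [1] marks a phase transition. Beyond it, we determine the periodic attractor for small constant learning rates, apart from a tie case. 2) We find the rate at which supply must grow to avoid disconnections. 3) For vanishing learning rates, a strictly convex cost and enough consumers, we determine the number of disconnections to within one. It does not depend on the cost. 4) For vanishing learning rates, we show that a markup of $1/\alpha$ makes the slot-by-slot policy nearly optimal among all bounded schedules, and we extend this rule to individual parameters.

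Sec. 2 describes the model. Sec. 3 treats given budgets and Sec. 4 treats generation costs. Numerical values are given in Sec. 5, and proofs in the Appendix.

## 2. System model

There are $K\ge2$ consumers. As in [1], consuming $x\ge0$ with reference point $r$ yields

$$U(x;r)=\lambda r^\alpha+v(x-r),\qquad v(z)=\begin{cases}z^\alpha,&z\ge0,\\-\lambda|z|^\alpha,&z<0,\end{cases}\tag{1}$$

where $0<\alpha<1$ and $\lambda\ge1$. These parameters are common to all consumers except in Sec. 4.3. Starting from $r_i(1)>0$, the reference points follow

$$r(t+1)=(1-\eta_t)r(t)+\eta_tx(t),\qquad 0<\eta_t<1,\quad \sum_t\eta_t=\infty.\tag{2}$$

A constant learning rate $\eta_t$ gives exponential smoothing, and $\eta_t=1/(t+1)$ gives the running mean. We write $z=x-r$, $R=\sum_ir_i$ and $X=\sum_ix_i$.

In each slot the provider solves one of the problems

$$\max_{x\ge0,\ X\le\chi}\ \sum_iU(x_i;r_i),\tag{OP-G}$$

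$$\max_{x\ge0}\ \sum_iU(x_i;r_i)-\kappa f(X).\tag{OP-W}$$

Throughout, the cost $f$ is convex, strictly increasing and $C^1$, with $f(0)=0$. The factor $\kappa>0$ is a markup. For $\kappa=1$, (OP-W) gives the allocation that the tariff of [1] is designed to induce. We work directly with these allocations, and consumers do not manipulate their histories.

Consumer $i$ is *served* if $x_i\ge r_i$, *disconnected* if $x_i=0$, and *partially served* otherwise. Let $m_t$ be the number disconnected in slot $t$. As in [1], ties are resolved in favor of low reference points:

$$r_i<r_j\ \Longrightarrow\ z_i\ge z_j.\tag{3}$$

Such an optimum exists, because exchanging $z_i$ and $z_j$ in a violating pair preserves feasibility, the total and the objective. Any remaining ties are broken arbitrarily.

The individual energy-efficiency $\psi(y)=U(y;1)/y$ plays a central role. It is strictly increasing on $(0,1]$ by convexity. At $y=1+s$, its derivative has the sign of the decreasing function $\alpha s^{\alpha-1}-(1-\alpha)s^\alpha-\lambda$. Hence $\psi$ is strictly unimodal with peak at $1+\sigma$, where $\sigma\in(0,1)$ solves

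$$\alpha\sigma^{\alpha-1}-(1-\alpha)\sigma^\alpha=\lambda.\tag{4}$$

The peak value is

$$E=\psi(1+\sigma)=\alpha\sigma^{\alpha-1}=\lambda+(1-\alpha)\sigma^\alpha.\tag{5}$$

By homogeneity, for $r>0$,

$$U(x;r)\le Er^{\alpha-1}x,\quad\text{with equality iff }x\in\{0,(1+\sigma)r\}.\tag{6}$$

Finally, define

$$\Lambda=\lambda^{1/(1-\alpha)},\qquad \mu=\frac{\sigma}{1+\sigma},\qquad N=\lfloor(1-\mu)K\rfloor\ge1.\tag{7}$$

The standing assumption of [1] is $K\le\Lambda+1$.

## 3. Repeated sum-utility maximization

### 3.1. The single-slot problem

We need the structure of (OP-G) for all $K$. Set $\tau_0=0$ and, for $k\ge1$,

$$h_k(y)=k^{1-\alpha}y^\alpha+\lambda-(k-1)^{1-\alpha}(y+1)^\alpha,\qquad \tau_k=\min\{y\ge0:h_k(y)\ge0\}.\tag{8}$$

When $\tau_k>0$, the number $1+\tau_k$ is the threshold of Subproblem B in [1]. The next proposition develops the remark made there about large $K$. Label the consumers so that $r$ is nondecreasing and $z$ is nonincreasing, and let $P_k=r_1+\dots+r_k$.

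**Proposition 3.1.** *The sequence $\tau_k$ is nondecreasing, is positive exactly for $k>\Lambda+1$, and satisfies $\sigma(k-1/\mu)\le\tau_k<\sigma k$ for $k\ge1$. A solution of (OP-G) with $n$ served consumers has the following properties.*

*(a) The served consumers have a common surplus $z_i=s$. At most one consumer is partially served.*

*(b) If a consumer is partially served with loss $\ell=r_j-x_j$, then $n\le\Lambda$, $ns\le\ell$ and $\sum_iv(z_i)\le0$. Moreover, every disconnected consumer has $r_i>\ell$.*

*(c) Every served consumer satisfies $ns\ge\tau_nr_i$.*

*(d) If nobody is partially served and $n<K$, then $\chi-P_{n+1}\le\tau_{n+1}r_{n+1}$.*

*Proof.* See Appendix. ∎

### 3.2. A critical population size

**Proposition 3.2.** *Let $x(t)$ solve (OP-G) with a fixed budget $\chi>0$.*

*(i) If $K<\Lambda+1$, then $\sum_t\|r(t+1)-r(t)\|_1\le C|\chi-R(1)|$, where $C$ depends only on $K,\alpha,\lambda$.*

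*(ii) If $K>\Lambda+1$, then for all large $t$ nobody is partially served and $1\le m_t\le\lceil\mu K\rceil$. Every consumer is disconnected infinitely often.*

*Proof.* See Appendix. ∎

Suppose that the budget equals the sum of the initial reference points. A small system then preserves any initial inequality forever. A large system disconnects consumers forever, although it could meet every expectation.

### 3.3. Emergence of a rota

When all reference points equal $\chi/K$, disconnecting $m$ consumers changes the sum-utility by $(\chi/K)^\alpha g(m)$, where

$$g(m)=(K-m)^{1-\alpha}m^\alpha-\lambda m=K\psi\Big(\frac K{K-m}\Big)-\lambda K,\qquad 0\le m<K.\tag{9}$$

By unimodality, every integer maximizer is $\lfloor\mu K\rfloor$ or $\lceil\mu K\rceil$. For given $K$ and $\alpha$, the maximizer is unique for all but finitely many $\lambda$.

**Proposition 3.3.** *Let $x(t)$ solve (OP-G) with a fixed budget $\chi>0$. Suppose that $K>\Lambda+1$ and that $g$ has a unique integer maximizer $m^\star$. Put $L=K/\gcd(K,m^\star)$. There is $\eta_0(K,\alpha,\lambda)>0$ such that the following holds for every constant rate $\eta<\eta_0$ and every $r(1)$.*

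*The consumers split into $L$ blocks of equal size. After finitely many slots, exactly $m^\star$ consumers are disconnected per slot, in whole blocks taken in a fixed cyclic order. The vector $r(t)$ converges geometrically to an orbit of period $L$, which is unique up to relabeling.*

*If $\mu K\le1$, the conclusion holds with $m^\star=1$ for every $\eta\in(0,1)$.*

*Proof.* See Appendix. ∎

Neither the blocks nor the order is imposed by the provider. For $m^\star=1$, the sorted limit is an arithmetic progression from $(1-\eta)\bar r_K$ to $\bar r_K=2\chi/(K(2-\eta))$.

### 3.4. Increasing the supply

One might try to remove the disconnections by adding capacity. For $0<\eta<1$, define

$$\mu_\eta=\frac{\log(1+\eta\sigma)}{\log(1+\eta\sigma)-\log(1-\eta)}.$$

Then $\mu_\eta\le\mu$, and $\mu_\eta\to\mu$ as $\eta\to0$.

**Proposition 3.4.** *Let $x(t)$ solve (OP-G) with arbitrary budgets $\chi_t\ge0$.*

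*(i) Let $K>\Lambda+1$. If nobody is disconnected from slot $t_0$ on, then*

$$\chi_t\ge R(t_0)\prod_{u=t_0}^{t-1}\Big(1+\frac{\eta_u\tau_K}{K}\Big),\qquad t\ge t_0.$$

*Conversely, for every $\epsilon>0$, suitable budgets $\chi_t=O\big(\prod_{u<t}(1+\eta_u(\tau_K+\epsilon)/K)\big)$ avoid all disconnections.*

*(ii) If $\eta_t\equiv\eta$ and $\chi_t\le e^{o(t)}$, then*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}m_t\ge\mu_\eta K-2.$$

*For equal initial reference points, some bounded budget sequence attains the average $\mu_\eta K$.*

*Proof.* See Appendix. ∎

Above the critical size, uninterrupted service therefore needs exponential supply growth under exponential smoothing. Under the running mean it needs growth of order at least $t^{\tau_K/K}$.

## 4. Application to welfare-based pricing

In this section $\eta_t\to0$. Long-run averages are taken on the time scale of learning:

$$\langle a\rangle_T=\frac{\sum_{t\le T}\eta_ta_t}{\sum_{t\le T}\eta_t}.\tag{10}$$

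Ordinary averages are discussed after Proposition 4.2.

### 4.1. Outages and energy-efficiency

**Proposition 4.1.** *Let $\eta_t\to0$ and let $x(t)$ solve (OP-W).*

*(i) All reference points converge to a common value $\rho^\star>0$, which does not depend on $r(1)$ or on the learning rates.*

*(ii) Suppose that $f$ is strictly convex and $N\ge\Lambda+1$. Then for all large $t$ nobody is partially served and*

$$m_t\in\{\lfloor\mu K\rfloor,\lceil\mu K\rceil\}.$$

*For each consumer, all limit points of $\langle\mathbf 1_{\{x_i=0\}}\rangle_T$ lie within $1/N$ of $\mu$.*

*Proof.* See Appendix. ∎

The bounds in (ii) involve neither $f$ nor $\kappa$, so cheaper generation does not remove the outages. The proof also shows that each served consumer eventually consumes within a factor $1+1/N+o(1)$ of her most energy-efficient level $(1+\sigma)r_i$. Welfare and energy-efficiency are separate objectives in [1], but learning drives the first toward the individual optimum of the second.

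### 4.2. Long-run welfare and the markup

Let $W_t=\sum_iU(x_i(t);r_i(t))-f(X(t))$ be the true welfare, and define

$$W^\circ=\max_{\rho\ge0}\ \big[KE\rho^\alpha-f(K\rho)\big]>0.\tag{11}$$

A *bounded schedule* is any bounded sequence $x(t)\ge0$, with reference points given by (2). It may be planned with full knowledge of the future.

**Proposition 4.2.** *Let $\eta_t\to0$.*

*(i) Every bounded schedule satisfies $\limsup_T\langle W\rangle_T\le W^\circ$.*

*(ii) If $x(t)$ solves (OP-W) with $\kappa=1$ and $f$ is linear, then $W_t\to0$.*

*(iii) If $x(t)$ solves (OP-W) with $\kappa=1/\alpha$, then for every cost $f$,*

$$\liminf_T\,\langle W\rangle_T\ge\Big(1-\frac1{2\mu N^2}\Big)W^\circ.$$

*If in addition $\mu K$ is an integer, then $\langle W\rangle_T\to W^\circ$.*

*Proof.* See Appendix. ∎

A policy that maximizes welfare in every slot can thus lose all of it in the long run. A habit $\rho$ can yield the benefit $E\rho^\alpha$. The unmodified policy drives marginal cost to about the average benefit $E\rho^{\alpha-1}$, whereas the marginal benefit is $\alpha$ times this. The correction $1/\alpha$ does not depend on $\lambda$, $K$, $f$ or the learning rates.

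**Remark.** For the running mean, the frequency bound in Proposition 4.1 and the lower bounds in (iii) also hold for ordinary time averages. Their proofs use averaging only through the convergence of the mean of $x_i(t)$ to $\rho^\star$. By summation by parts, (i) bounds the lower limit of the ordinary averages.

**Remark.** Deep cuts are not caused by myopia alone. Suppose a bounded schedule keeps $x_i\ge\xi r_i$ for some $\xi\in(0,1)$. Apply (6) to the last term of
$$U(x;r)=U(\xi r;r)+U(x-\xi r;(1-\xi)r).$$
The proof of (i) then holds with $E_\xi=\lambda+(E-\lambda)(1-\xi)^\alpha$ in place of $E$. Such a schedule earns at most the fraction $E_\xi/E<1$ of $W^\circ$, whatever $K$ is.

### 4.3. Individual parameters

Let consumer $i$ have parameters $(\alpha_i,\lambda_i)$ in a compact set $\mathcal P\subset(0,1)\times[1,\infty)$, with corresponding $U_i$, $\sigma_i$ and $E_i$. The strictly concave function

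$$J(r)=\sum_iE_ir_i^{\alpha_i}-f(R)$$

has a unique maximizer $(\rho_1,\dots,\rho_K)$, whose entries are positive. Its maximum $W^\circ$ agrees with (11) for common parameters. Put $\omega_i=E_i\rho_i^{\alpha_i}$.

**Proposition 4.3.** *Let $\eta_t\to0$. Every bounded schedule satisfies $\limsup_T\langle W\rangle_T\le W^\circ$. If $x(t)$ maximizes $\sum_i\alpha_iU_i(x_i;r_i(t))-f(X)$, then*

$$\liminf_T\,\langle W\rangle_T\ge W^\circ-C\max_i\omega_i,$$

*where $C$ depends only on $\mathcal P$. The same guarantee holds for a policy that solves one concave program per slot and rounds its solution.*

*Proof.* See Appendix. ∎

Convexity of $f$ and the first-order conditions give $W^\circ\ge\sum_i(1-\alpha_i)\omega_i$. The relative loss is therefore $O(1/K)$ when the $\omega_i$ are comparable. Our constant $C$ is large and has not been optimized.

## 5. Numerical analysis

The table evaluates our formulas for the parameters of [1] and for the estimates of [2]. No simulation is involved.

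| | $\alpha=0.8,\ \lambda=1.5$ | $\alpha=0.88,\ \lambda=2.25$ |
|---|---|---|
| $\Lambda$ | 7.59 | 860.7 |
| Smallest $K$ above the critical size | 9 | 862 |
| Outage fraction $\mu$ | 3.94% | 0.040% |
| Corresponding outage time | 57 minutes per day | 3.5 hours per year |
| Markup $1/\alpha-1$ | 25% | 13.6% |
| $E/\lambda$ | 1.010 | 1.00005 |

The five-household system simulated in [1] lies below the critical size. With the same parameters and a fixed budget, every system with $9\le K\le25$ converges to a one-at-a-time rota, at every constant learning rate.

For $K=100$ we have $g(3)\approx1.512$ and $g(4)\approx1.553$, so small constant rates produce 25 blocks of four consumers. For the same $K$, Proposition 4.2 guarantees more than 99.8% of $W^\circ$.

The last row compares the best long-run utility at a given mean consumption with that of constant consumption. The optimizer accepts recurring outages for a utility gain of about one percent or less.

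## 6. Conclusion

When reference points follow consumption, the size condition of [1] separates systems whose reference points freeze from systems with permanent rolling blackouts. Under vanishing learning rates and a strictly convex cost, the outage fraction of a large system is set by the energy-efficiency constant $\sigma$. A markup of $1/\alpha$ repairs the long-run welfare loss, but it leaves the outages in place. A provider who uses these utilities and wants continuous service should therefore impose it as a constraint.

We have not treated the boundary case $K=\Lambda+1$ in Proposition 3.2 or ties in (9). The attractors for large constant learning rates when $\mu K>1$ also remain open.

## Appendix

A prime on a state variable denotes its value in the next slot.

### A.1. Proof of Proposition 3.1

Differentiation shows that $h_k(y)$ is strictly increasing in $y$ and decreasing in $k$. Also $h_k(0)<0$ exactly when $k>\Lambda+1$. For $k\ge2$ and $u=k+y$,

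$$h_k(y)=u\big[\psi(u/k)-\psi(u/(k-1))\big].$$

This is positive at $u=k(1+\sigma)$, that is, at $y=\sigma k$. It is negative at $u=(k-1)(1+\sigma)$, that is, at $y=\sigma(k-1/\mu)$, whenever this $y$ is nonnegative. Together with $\tau_1=0$, this proves the claims about $\tau_k$.

The budget is exhausted because $U$ is increasing. Part (a) follows from strict concavity on gains and strict convexity on losses.

For (b), suppose a disconnected consumer has $r_i\le\ell$. Changing the two losses to $r_i-\epsilon$ and $\ell+\epsilon$ strictly improves the objective, a contradiction.

The other claims of (b) are trivial if $n=0$. For $n\ge1$, the function

$$y\mapsto n(s+y/n)^\alpha-\lambda(\ell+y)^\alpha$$

has a local maximum at $0$. Its infinite right derivative rules out $s=0$. The first-order condition gives $\ell=\Lambda s$, and the second-order condition then gives $ns\le\ell$. Hence $n\le\Lambda$ and $\sum_iv(z_i)\le(n-\Lambda)s^\alpha\le0$.

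If $P_k\le\chi$, serving the first $k$ consumers with equal surplus and disconnecting the rest yields

$$F_k=\lambda\sum_{i\le k}r_i^\alpha+k^{1-\alpha}(\chi-P_k)^\alpha,\qquad F_k-F_{k-1}=r_k^\alpha\, h_k\Big(\frac{\chi-P_k}{r_k}\Big).\tag{12}$$

Part (c) is trivial if $\tau_n=0$. Otherwise nobody is partially served, by (b), and $F_n\ge F_{n-1}$ gives $ns=\chi-P_n\ge\tau_nr_n$. If (d) failed, (12) would give $F_{n+1}>F_n$. ∎

### A.2. Proof of Proposition 3.2

Put $d=\chi-R$. Then $d'=(1-\eta_t)d$, so $d_t\to0$ and $\sum_t\eta_t|d_t|=|d_1|$.

(i) Comparison with the allocation $\chi r/R$ gives $\sum_iv(z_i)\ge-\lambda K|d|^\alpha$. Let $\ell$ be the total loss. If $\ell>0$, at most $K-1$ consumers share the total gain $\ell+d$. Concavity and subadditivity of $y^\alpha$ give

$$\sum_iv(z_i)\le(K-1)^{1-\alpha}\big(\ell^\alpha+|d|^\alpha\big)-\lambda\ell^\alpha.$$

Since $\lambda>(K-1)^{1-\alpha}$, we obtain $\ell\le C_1|d|$. Thus $\|z\|_1\le(2C_1+1)|d|$. Multiply by $\eta_t$ and sum.

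(ii) Disconnecting only consumer $K$ yields

$$\sum_iv(z_i)=(K-1)^{1-\alpha}(r_K+d)^\alpha-\lambda r_K^\alpha.$$

Since $r_K\ge R/K$, this eventually exceeds a positive constant. Serving everybody yields at most $K^{1-\alpha}|d|^\alpha\to0$. By Proposition 3.1(b), eventually nobody is partially served and $m=K-n\ge1$.

It follows that $ns\ge r_K+d$, so eventually

$$s\ge\chi/(2K^2).\tag{13}$$

The reference points are bounded and $\sum_t\eta_t=\infty$, so nobody can be served forever.

If $m\ge2$, Proposition 3.1(d) and $r_K\ge R/K$ give

$$\tau_{n+1}r_{n+1}\ge\sum_{j>n+1}r_j+d\ge(1-o(1))(m-1)r_{n+1}.$$

Since $\tau_{n+1}<\sigma(n+1)$ for each of the finitely many $n$, eventually $m-1<\sigma(K-m+1)$. This is equivalent to $m-1<\mu K$. ∎

### A.3. Proof of Proposition 3.3

*Step 1: eventually $m_t=m^\star$.* For $\mu K\le1$, this is Proposition 3.2(ii). In general, put

$$Q=\sum_{i<j}(r_i-r_j)^2,\qquad\Delta=r_K-r_1,$$

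so that $Q\le K^2\Delta^2$. By (3), every product $(r_i-r_j)(z_i-z_j)$ is nonpositive. Keeping only the pair $(1,K)$ gives

$$Q'\le Q-2\eta\Delta(z_1-z_K)+\eta^2\sum_{i<j}(z_i-z_j)^2.\tag{14}$$

Eventually consumer $K$ is disconnected, so $z_1-z_K\ge\Delta$. Hence $\limsup_tQ\le C(K)\chi^2\eta$.

For small $\eta$, the vector $r/\chi$ therefore eventually stays close to $\mathbf 1/K$. By (9) and continuity of (12), $F_{K-m^\star}$ is then strictly the largest of $F_1,\dots,F_{K-1}$. From now on, $m=m^\star$ and $n=K-m$.

*Step 2: disconnected consumers move to the bottom of the order.* Let $S$ be the sum of the $m$ largest reference points. We have $ns=S+d$, $S'\ge(1-\eta)S$ and $d'=(1-\eta)d$. Hence $s'\ge(1-\eta)s$.

Follow two fixed consumers $i,j$, and put $D=(1-\eta)r_i-r_j-\eta s$. Then $D'\le(1-\eta)(r_i'-\eta s)-r_j'$, which gives the following bounds.

| $i$ | $j$ | Upper bound on $D'$ |
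|---|---|---|
| served | served | $D$ |
| disconnected | disconnected | $(1-\eta)D$ |
| served | disconnected | $(1-\eta)(r_i-r_j)\le0$ |
| disconnected | served | $D-\eta(1-\eta)s$ |

Thus $D\le0$ persists once it holds. Suppose that $D>0$ forever. Then $D$ is nonincreasing and the third case never occurs. By (13), the fourth case occurs finitely often, so the two consumers eventually always have the same status.

From then on, their difference is multiplied by $1-\eta$ at each of infinitely many disconnections, and is otherwise unchanged. It tends to zero, so $D\le r_i-r_j-\eta s<0$ eventually, a contradiction. Hence eventually $D\le0$ for all pairs.

*Step 3: contraction.* By Step 2, the sorted vector eventually evolves by the affine map

$$r\mapsto\big((1-\eta)r_{n+1},\dots,(1-\eta)r_K,\ r_1+\eta s,\dots,r_n+\eta s\big),\qquad s=\frac{\chi-P_n}n.\tag{15}$$

Its linear part is $\mathbf A=\Pi\mathbf B$, where $\Pi$ is the cyclic shift by $m$ positions and

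$$\mathbf B=\operatorname{diag}\Big(I_n-\frac\eta n\mathbf 1\mathbf 1^\top,\ (1-\eta)I_m\Big).$$

The matrix $\mathbf B$ is symmetric with eigenvalues in $\{1,1-\eta\}$. Thus $\|\mathbf Aw\|_2\le\|w\|_2$. Equality forces $\mathbf Aw=\Pi w$, and forces the last $m$ entries of $w$ to vanish.

If $\|\mathbf A^Lw\|_2=\|w\|_2$, the last $m$ entries of $\Pi^kw$ therefore vanish for $0\le k<L$. Since $Lm\ge K$, this gives $w=0$. Hence $\|\mathbf A^L\|_2<1$, and the sorted vector converges geometrically to the unique fixed point $\bar r$ of (15).

*Step 4: blocks.* The gaps $\gamma_k=\bar r_{k+1}-\bar r_k\ge0$ satisfy

$$\gamma_{k+m}=\gamma_k\quad(k<n),\qquad\gamma_{k-n}=(1-\eta)\gamma_k\quad(k>n).$$

Using $\bar r_1=(1-\eta)\bar r_{n+1}$ and $\bar r_K=\bar r_n+\eta s$, we also have

$$\gamma_m=\bar r_1+\eta s-(1-\eta)\bar r_K=(1-\eta)\gamma_n+\eta^2s>0.$$

Let $q=\gcd(K,m)$. If $q\nmid k$, the orbit of $k$ under addition of $m$ modulo $K$ avoids $0$ and $n$, and contains an index above $n$. Going around this orbit gives $\gamma_k=0$. The nonzero multiples of $q$ modulo $K$ are $m,2m,\dots,(L-1)m\equiv n$, and their gaps are positive because $\gamma_m>0$.

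So $\bar r$ has $L$ distinct levels, each repeated $q$ times, and the boundary between served and disconnected consumers lies between two levels. Near $\bar r$, the $q$ consumers close to one level have the same status and move together by $m/q$ levels cyclically. Since $m/q$ and $L$ are coprime, the period is $L$. ∎

### A.4. Proof of Proposition 3.4

(i) If nobody is disconnected, then $n\ge K-1>\Lambda$, so everybody is served by Proposition 3.1(b). Part (c) gives $\chi_t-R=Ks\ge\tau_KR/K$. Hence $\chi_t\ge R$ and $R'\ge(1+\eta_t\tau_K/K)R$.

Conversely, take $\chi_t=R+(\tau_K+\epsilon)r_K$. Serving everybody gives $\sum_iv(z_i)>0$, so the optimum has no partially served consumer. Part (d) and the monotonicity of $\tau_k$ exclude $n<K$. Thus $r_K'=(1+\eta_t(\tau_K+\epsilon)/K)r_K$, while $\chi_t\le(K+\tau_K+\epsilon)r_K$.

(ii) Put $\beta_+=\log(1+\eta\sigma)$ and $\beta_-=-\log(1-\eta)$. For a served consumer, part (c) and concavity give

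$$\log(r_i'/r_i)\ge\log(1+\eta\tau_n/n)\ge\frac{\tau_n}{n\sigma}\beta_+.$$

For every other consumer, $\log(r_i'/r_i)\ge-\beta_-$. Since $\tau_n/\sigma\ge n-1/\mu$ and $K-n\le m_t+1$,

$$\sum_i\log(r_i'/r_i)\ge\beta_+(K-1/\mu)-(\beta_++\beta_-)(m_t+1).$$

Sum over $t\le T$, and use $r_i(T+1)\le e^{o(T)}$ and $\mu_\eta\le\mu$. This proves the lower bound.

For the last claim, let all reference points equal $\rho(t)$. Choose $\chi_t=0$ if $\rho(t)>\rho(1)$, and $\chi_t=K(1+\sigma)\rho(t)$ otherwise. By (6), all consumers receive the same amount. The sequence $\log\rho(t)$ is bounded and has steps $\beta_+$ and $-\beta_-$, so zero budgets have frequency $\mu_\eta$. ∎

### A.5. Proof of Proposition 4.1

Write $c=\kappa f$. A solution of (OP-W) solves (OP-G) with $\chi=X$, so Proposition 3.1 applies.

*Step 1: bounds.* We have $U(x;r)\le(1+\lambda)x^\alpha$, and the optimal value is nonnegative. Since $c$ grows at least linearly, $X\le\bar X$ for a constant independent of $r$. Hence $r(t)$ is bounded. A served consumer must have $s>0$ and $\alpha s^{\alpha-1}=c'(X)\le c'(\bar X)$. Thus $s\ge s_0$ for a constant $s_0>0$.

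*Step 2: equalization.* If everybody is served, then $Q'=Q$ and $R'\ge R+\eta_tKs_0$.

Otherwise consumer $K$ is not served. If she is disconnected, then $z_1-z_K\ge\Delta$. If she is partially served, then consumer $1$ is served, by Proposition 3.1(a), (b) and $z_1\ge z_K$. In that case $z_1-z_K\ge s_0$. Since $\Delta$ is bounded, (14) gives in both cases

$$Q'\le(1-c_1\eta_t)Q+C\eta_t^2$$

for some $c_1>0$. We always have $|R'-R|\le C\eta_t$. For small $\epsilon>0$, the quantity $\tilde Q=Qe^{-\epsilon R}$ therefore satisfies

$$\tilde Q'\le e^{-c_2\eta_t}\tilde Q+C\eta_t^2$$

in every slot, with $c_2>0$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, it follows that $Q\to0$.

*Step 3: equal reference points.* Let $H(u)$ be the value of (OP-G) with unit reference points and budget $u$. At $r=\rho\mathbf 1$ with $\rho>0$, the optimal totals are $X=\rho u$, where

$$u\in M(\rho)=\arg\max_{u\ge0}\,[H(u)-\phi_\rho(u)],\qquad\phi_\rho(u)=\rho^{-\alpha}c(\rho u).$$

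For $u>0$, the derivative $\phi_\rho'(u)=\rho^{1-\alpha}c'(\rho u)$ is strictly increasing in $\rho$. If $\rho<\tilde\rho$, $u\in M(\rho)$ and $\tilde u\in M(\tilde\rho)$, adding the two optimality inequalities therefore gives $\tilde u\le u$.

Moreover, $K\in M(\rho)$ for at most one $\rho$. Indeed, fix an allocation attaining $H(K)$. It has a served consumer, and her first-order condition $\phi_\rho'(K)=\alpha s^{\alpha-1}$ determines $\rho$.

Put $N^+=\lceil(1-\mu)K\rceil$, $a=(1+\sigma)N$ and $b=(1+\sigma)N^+$, so that $a\le K\le b$. By (6), $H(u)\le Eu$, with equality at $a$ and $b$. Concavity of $Eu-\phi_\rho(u)$ gives

$$\phi_\rho'(b)<E\ \Rightarrow\ M(\rho)\subset[b,\infty),\qquad\phi_\rho'(a)>E\ \Rightarrow\ M(\rho)\subset[0,a].$$

The first premise holds for small $\rho$ and the second for large $\rho$. Consequently there is $\rho^\star\in(0,\infty)$ such that $M(\rho)\subset(K,\infty)$ for $\rho<\rho^\star$ and $M(\rho)\subset[0,K)$ for $\rho>\rho^\star$. Both premises are open conditions, so neither holds at $\rho^\star$:

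$$\phi_{\rho^\star}'(a)\le E\le\phi_{\rho^\star}'(b).\tag{16}$$

*Step 4: convergence.* At $r=0$, every optimum has $X>0$. The solution set of (OP-W) has a closed graph in $r$. By compactness and Steps 2 and 3, for every $\epsilon>0$ there is $\epsilon_1>0$ such that, for large $t$,

$$R\le K\rho^\star-\epsilon\ \Rightarrow\ X-R\ge\epsilon_1,\qquad R\ge K\rho^\star+\epsilon\ \Rightarrow\ X-R\le-\epsilon_1.$$

Since $R'=R+\eta_t(X-R)$, we obtain $R\to K\rho^\star$. This proves (i). It also follows that the distance from $x(t)$ to the solution set at $\rho^\star\mathbf 1$ tends to zero. Summing (2) gives

$$\langle x_i\rangle_T\to\rho^\star.\tag{17}$$

*Step 5: outages.* By (16), $Eu-\phi_{\rho^\star}(u)$ is nondecreasing on $[0,a]$ and nonincreasing on $[b,\infty)$. Comparison with $a$ and $b$ shows that

$$u\in M(\rho^\star)\ \Longrightarrow\ u\in[a,b]\ \text{ or }\ H(u)=Eu.\tag{18}$$

If $f$ is strictly convex, both monotonicities are strict and $M(\rho^\star)\subset[a,b]$.

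Assume also $N\ge\Lambda+1$, and take an allocation attaining $H(u)$ with $u\in[a,b]$. A partially served consumer would imply

$$u=n+1+ns-\ell\le\Lambda+1<a.$$

So there is none, and the value is $u\psi(u/n)$. Since $u/N^+\le1+\sigma\le u/N$, unimodality forces $n\in\{N,N^+\}$.

For large $t$, $x(t)$ is close to a solution at $\rho^\star\mathbf 1$, in which $n\in\{N,N^+\}$ consumers have surplus at least $s_0$ and the others receive zero. Exactly these $n$ consumers are then served in slot $t$. Since $n>\Lambda$, the others are disconnected. This proves the claim about $m_t$.

A served consumer receives $\rho^\star u/n+o(1)$, where $n(1+\sigma)/u\in[N/N^+,N^+/N]$. By (17), the limit points of her service frequency lie in $(1-\mu)[1-1/N,\,1+1/N]$. This proves the frequency bound. ∎

### A.6. Proof of Proposition 4.2

(i) We allow individual parameters. Let $\varphi$ be continuous with primitive $\Phi$. Along a bounded schedule,

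$$\eta_t\varphi(r_i)z_i=\Phi(r_i')-\Phi(r_i)+o(\eta_t).$$

Thus $\langle\varphi(r_i)z_i\rangle_T\to0$, and likewise $\langle f'(R)(X-R)\rangle_T\to0$. For $\epsilon>0$, (1) and (6) give

$$U_i(x_i;r_i)\le U_i(x_i+\epsilon;r_i+\epsilon)\le E_i(r_i+\epsilon)^{\alpha_i}+E_i(r_i+\epsilon)^{\alpha_i-1}z_i.$$

Average this inequality and let $\epsilon\to0$. Using also the convexity of $f$, we obtain

$$A_i:=\langle E_ir_i^{\alpha_i}-U_i\rangle_T\ge-o(1),\qquad A_0:=\langle f(X)-f(R)\rangle_T\ge-o(1).\tag{19}$$

With $G=\langle W^\circ-J(r)\rangle_T\ge0$, we have the identity

$$W^\circ-\langle W\rangle_T=A_0+\sum_{i=1}^KA_i+G.\tag{20}$$

This proves (i) and the upper bound in Proposition 4.3.

(ii) For linear $f$, (16) gives $\phi_{\rho^\star}(u)=Eu$. The optimal value of (OP-W) at $\rho^\star\mathbf 1$ is therefore zero. For $\kappa=1$, $W_t$ is the optimal value at $r(t)$, so it tends to zero by continuity.

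(iii) Let $\rho^\circ$ attain (11). For $c=f/\alpha$, its first-order condition is $\phi_{\rho^\circ}'(K)=E$. Write $\rho=\rho^\star$ and $u^\circ=K\rho^\circ/\rho$.

If $u^\circ<a$, then $\rho>\rho^\circ$ and $a\rho>K\rho^\circ$. This gives $\phi_\rho'(a)>E$, contrary to (16). The case $u^\circ>b$ is symmetric. Hence $u^\circ\in[a,b]$.

For $u\in[a,b]$, split $u$ equally among $N$ consumers. Each has surplus $\sigma+(u-a)/N$. Taylor's formula at $\sigma$ and (5) give

$$H(u)\ge Eu-\delta,\qquad\delta=\frac{(1-\alpha)E(b-a)^2}{2\sigma N}.$$

By (18), the same bound holds on $M(\rho)$. With $B_t=\sum_iU(x_i(t);r_i(t))$, Step 4 of A.5 and comparison with $u^\circ$ yield

$$B_t\ge E\rho^{\alpha-1}X(t)-\delta\rho^\alpha-o(1),$$

$$B_t-c(X(t))\ge KE\rho^{\alpha-1}\rho^\circ-c(K\rho^\circ)-\delta\rho^\alpha-o(1).$$

Now $W_t=(1-\alpha)B_t+\alpha[B_t-c(X(t))]$. By (17) and concavity of $y^\alpha$,

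$$\liminf_T\,\langle W\rangle_T\ge KE\big[(1-\alpha)\rho^\alpha+\alpha\rho^{\alpha-1}\rho^\circ\big]-f(K\rho^\circ)-\delta\rho^\alpha\ge W^\circ-\delta\rho^\alpha.$$

Since $u^\circ\ge a$ and $K\ge a$, we have $\rho^\alpha\le(K/a)(\rho^\circ)^\alpha$. Since $f(X)\le Xf'(X)$, we have $W^\circ\ge(1-\alpha)KE(\rho^\circ)^\alpha$. Therefore

$$\frac{\delta\rho^\alpha}{W^\circ}\le\frac{(b-a)^2}{2\sigma Na}\le\frac1{2\mu N^2}.$$

If $\mu K$ is an integer, then $a=b$ and $\delta=0$. ∎

### A.7. Proof of Proposition 4.3

The upper bound was proved in A.6. For the lower bound we use a standard concavification and rounding argument (see [4]).

The concave envelope $\hat U_i(x;r)$ equals $E_ir^{\alpha_i-1}x$ for $x\le(1+\sigma_i)r$, and equals $U_i(x;r)$ beyond. Maximize the concave function $\sum_i\alpha_i\hat U_i-f(X)$. While two consumers lie inside their linear pieces, transfer power between them until one reaches an endpoint. By optimality, this preserves the value. At most one such consumer remains, and we give her zero.

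At the resulting allocation, $\sum_i\alpha_iU_i-f(X)$ is at least the relaxed optimum minus

$$\delta(r)=2\max_iE_ir_i^{\alpha_i}.$$

An exact maximizer has this property too. Both policies are bounded, as in Step 1 of A.5, because $\hat U_i\le(1+\lambda_i)x^{\alpha_i}$.

Let $\theta=\min_{\mathcal P}\alpha^{1/(1-\alpha)}\sigma>0$ and $y_i=r_i+\theta(\rho_i-r_i)$. Dropping indices, we claim that

$$\alpha\hat U(y;r)\ge\alpha Er^\alpha+\theta E(\rho^\alpha-r^\alpha).\tag{21}$$

If $y\le(1+\sigma)r$, this follows from $\alpha r^{\alpha-1}(\rho-r)\ge\rho^\alpha-r^\alpha$. Otherwise $w=\theta(\rho-r)>\sigma r$, and (5) gives

$$\hat U(y;r)-Er^\alpha=w^\alpha-(1-\alpha)(\sigma r)^\alpha\ge\alpha w^\alpha\ge\alpha\theta^\alpha(\rho^\alpha-r^\alpha).$$

The choice of $\theta$ ensures $\alpha^2\theta^\alpha\ge\theta E$, which proves (21).

Compare the relaxed optimum with $y$, and use (21) and the convexity of $f$. In every slot,

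$$\sum_i\alpha_iU_i-f(X)\ge\sum_i\alpha_iE_ir_i^{\alpha_i}-f(R)+\theta\big(W^\circ-J(r)\big)-\delta(r).\tag{22}$$

The first-order conditions for $J$ and the convexity of $f$ give

$$W^\circ-J(r)\ge\sum_i\omega_i\,\zeta_i(r_i/\rho_i),\qquad\zeta_i(w)=1+\alpha_i(w-1)-w^{\alpha_i}\ge0.$$

Since $\zeta_i$ grows linearly, there is $C_0=C_0(\mathcal P)$ with $2w^{\alpha_i}\le\frac\theta2\zeta_i(w)+C_0$ for all $w\ge0$. Hence

$$\delta(r)\le\frac\theta2\big(W^\circ-J(r)\big)+C_0\max_i\omega_i.$$

Averaging (22) now yields

$$A_0+\sum_{i=1}^K\alpha_iA_i+\frac\theta2G\le C_0\max_i\omega_i.$$

Since $\theta\le\alpha_i<1$, (19) and (20) give the result with $C=2C_0/\theta$. ∎
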